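# Tight Convergence Analysis and SNR Control for Federated Learning with Time-Varying Downlink Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how a downlink power schedule affects FedAvg on smooth non-convex losses. Existing analyses charge the sum of the downlink noise variances over all rounds. We show that lasting damage is governed by a different quantity: the optimal value of a total-variation denoising problem applied to the schedule. In the step-size regime of Upadhyay and Hashemi, we prove matching upper and lower bounds, up to absolute constants, on the final loss and on the stationarity error over the second half of training. The bounds match for every schedule that holds each power level long enough, and some such condition is necessary. Monotone schedules cause no accumulating damage, whereas oscillating schedules can attain the known bound. More transmit power can therefore hurt. We also give a scalar problem with Gaussian noise whose expected loss stays bounded at either of two power levels, but whose loss diverges almost surely when the levels alternate.

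## I. Introduction

In federated learning (FL), a server trains a model by repeatedly sending it to clients, which update it on their own data [2]. Over a wireless link, each client receives a perturbed copy. The size of the perturbation changes between rounds, both because the channel fades and because the server adjusts its power. A designer therefore needs to know which signal-to-noise ratio (SNR) schedules are safe.

Upadhyay and Hashemi [1] study this question for non-negative $L$-smooth losses, without bounded client dissimilarity. Let $N_k^2$ be the downlink noise variance in round $k$, and let $h=\eta LE$, where $\eta$ is the step size and $E$ is the number of local steps. With exact gradients and a clean uplink, their analysis of $K$ rounds gives

$$\mathbb E f(w_K)\lesssim f(w_0)+Lh\sum_{k<K}N_k^2,\qquad \mathbb E\|\nabla f(w_{k^*})\|^2\lesssim \frac{Lf(w_0)}{hK}+\frac{L^2}{K}\sum_{k<K}N_k^2, \tag{1}$$

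where $k^*$ is a random round. In these bounds every noisy round has a permanent cost, and more power always helps. We determine how much of this cost is real.

### A. Related Works

Noisy downlinks are analyzed under strong convexity in [3], [4], and for non-convex losses in [1], which builds on [5]. These works give upper bounds that increase with the noise of each round. Results on biased gradients [6], [7] allow an arbitrary bias of a given size, while here the bias is determined by the loss and the channel. The lower bounds of [8] concern the uplink and convex losses, and those of [9], [10] assume perfect links. The non-convergence examples of [11], [12] rely on heterogeneous clients and local steps. Ours need neither. We know of no earlier lower bound that depends on the order of the downlink noise levels.

Several of our tools come from elsewhere. Viewing perturbed gradients as gradients of a smoothed loss is standard [13], and changes in the smoothing radius are telescoped in [14]. Our functional is a variant of the Rudin–Osher–Fatemi objective [15]. The scalar example adapts the flashing ratchet of statistical physics [16]. Fitting a hard function to a trajectory that concentrates in high dimension is in the spirit of [17].

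### B. Contributions

- We give a scalar example in which lowering the noise in some rounds makes FedAvg diverge (Theorem 1).
- For every schedule, we replace the accumulated cost $h\sum_kN_k^2$ by an *effective variation* $\mathcal V$. It is never larger, and it is at most $2\max_kN_k^2$ for monotone schedules (Theorem 2).
- We prove that $\mathcal V$ gives the exact worst-case order for each slowly switching schedule, already for Gaussian noise and identical clients (Theorem 3).
- We determine how much ripple in the SNR is compatible with the noise-free rate (Section IV).

Our lower bounds concern the algorithm of [1]. They are not bounds for all algorithms.

## II. Preliminaries and System Model

The server minimizes $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. In round $k$ of Noisy-FedAvg it draws a set $\mathcal S_k$ of $r$ clients uniformly without replacement.

### A. Noisy downlink communication

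Client $i\in\mathcal S_k$ receives $w^{(i)}_{k,0}=w_k+N_k\xi^{(i)}_k$. The deterministic sequence $N_k\ge0$ is the *schedule*, and $N_*=\max_kN_k$.

### B. Client computation and uplink communication

Each client takes $E$ stochastic gradient steps of size $\eta_k$, reaching $w^{(i)}_{k,E}$. The server sets

$$w_{k+1}=w_k-\frac1r\sum_{i\in\mathcal S_k}\big(w^{(i)}_{k,0}-w^{(i)}_{k,E}+\eta_ke^{(i)}_k\big).$$

The factor $\eta_k$ on the uplink noise $e^{(i)}_k$ follows the appendix of [1] and is only a normalization. We write $t_k=\eta_kE$ and $h_k=Lt_k$.

### C. Main assumptions

**Assumption 1 (Smoothness and non-negativity).** Each $f_i$ is non-negative and has an $L$-Lipschitz gradient.

**Assumption 2 (Bounded variance).** Stochastic gradients are conditionally unbiased, with variance at most $\sigma^2$.

**Assumption 3 (Noise model).** All channel noises are independent of each other and of the past. The $\xi^{(i)}_k$ are copies of one vector $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2=1$. The $e^{(i)}_k$ have mean zero and variance $U_k^2$.

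Thus power control changes the scale of the downlink noise but not its shape. Additive white Gaussian noise (AWGN) is the case $\xi\sim\mathcal N(0,I_d/d)$. We write $F_M(w)=\mathbb Ef(w+M\xi)$ for the smoothed loss.

We will use the following rescaling. Replace $f_i(w)$, $\eta_k$ and $N_k$ by $\mu a^{-2}f_i(aw)$, $\eta_k/\mu$ and $N_k/a$. When $\sigma=U_k=0$, this divides the iterates by $a$, multiplies $L$ by $\mu$ and preserves $h_k$. Unless stated otherwise, $c$, $C$, $\lesssim$ and $\asymp$ involve only absolute constants.

## III. Noisy-FedAvg: Tight Analysis

### A. A scalar example

At a fixed noise level $N$, the algorithm approximately descends the fixed function $F_N$. When the level changes, that function changes too. Repeating such changes can carry the model uphill.

**Theorem 1 (Divergence under two power levels).** *Fix $\varrho\in[0,1)$. There are $c,C>0$, depending only on $\varrho$, such that for all $L,N>0$ some non-negative $L$-smooth $f:\mathbb R\to\mathbb R$ has the following property. Let $f_i=f$ and $\sigma=U_k=0$, with AWGN and any $n,r,E$. Let $h_k\le c$ and $\sum_kh_k=\infty$. Alternate between the levels $N$ and $\varrho N$, switching whenever the sum of the $h_k$ since the last switch reaches $C$. Then, almost surely,*

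$$\liminf_{K\to\infty}\frac{f(w_K)}{\sum_{k<K}h_k}\ge cLN^2 .$$

*Proof.* Take a smooth, even, $2\pi$-periodic function that equals $1$ on $[\pi/4,7\pi/4]$, has mean zero, and has first cosine coefficient $1$. One exists because $1$ and $\cos$ are linearly independent on $(0,\pi/4)$. Truncating its Fourier series gives

$$p(x)=\cos x+\sum_{l=2}^mp_l\cos lx,\qquad p>0\ \text{ on }[\pi/4,7\pi/4].$$

Gaussian smoothing at scale $s$ multiplies the $l$-th coefficient by $e^{-l^2s^2/2}$. Fix $s$ so large that $\mathbb Ep(x+s\xi)>0$ on $[-2\pi/5,2\pi/5]$. Let $2\beta>0$ be a lower bound for both functions on their respective intervals.

Rescale so that $(1-\varrho^2)N^2=s^2$. Let $\tilde p$ be the trigonometric polynomial with $\mathbb E\tilde p(x+\varrho N\xi)=p(x)$. Then $\mathbb E\tilde p(x+N\xi)=\mathbb Ep(x+s\xi)$. Put

$$f(x)=\beta\log(1+e^x)-\int_0^x\tilde p+\max_y\int_0^y\tilde p .$$

We have $f(x)\ge\max\{0,\beta x\}$, and $f'$ is bounded and Lipschitz. After rescaling, its Lipschitz constant is $L$.

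Modulo $2\pi$, we have $-F_N'\ge\beta$ on $[-2\pi/5,2\pi/5]$ and $-F'_{\varrho N}\ge\beta$ on $[\pi/4,7\pi/4]$. Let $T=2\pi/\beta$, $C=LT$ and $I(x)=\lfloor(x+2\pi/5)/2\pi\rfloor$. Start at $x$ and run the gradient flows of $F_N$ and then $F_{\varrho N}$, each for time at least $T$. The first flow ends at or beyond $2\pi I(x)+2\pi/5$. The second ends at or beyond $2\pi I(x)+7\pi/4$. So one cycle increases $I$, with a margin of $3\pi/20$ in $x$.

A round of the algorithm moves $w_k$ by $-t_kF'_{N_k}(w_k)+O(t_k^2)$, plus a martingale difference bounded by $O(t_k)$. By Doob's and Grönwall's inequalities, the deviation $\varepsilon$ from the flow after one cycle has conditional second moment $O(\sup_kt_k)$. Because of the margin, $I$ increases by at least $1-3|\varepsilon|$. For small $c$, its conditional mean increment is therefore at least $1/2$.

The duration of a cycle and the movement within it are bounded. The martingale strong law and $f(x)\ge\beta x$ finish the proof. ∎

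### B. Upper bound for every schedule

Define the *effective variation* of the schedule by

$$\mathcal V=\min_{M_0,\dots,M_{K-1}\ge0}\ \Big\{\sum_{k=0}^{K}|M_k^2-M_{k-1}^2|+\sum_{k=0}^{K-1}h_k(N_k-M_k)^2\Big\},\qquad M_{-1}=M_K=0. \tag{2}$$

This is a convex program in the variables $M_k^2$. The choice $M=0$ gives $\mathcal V\le\sum_kh_kN_k^2$, the cost in (1). The choice $M=N$ bounds $\mathcal V$ by the total variation of the noise variance.

**Theorem 2 (Smooth non-convex case for Noisy-FedAvg).** *Let Assumptions 1–3 hold and let $h_k\le1/2$. Put $\zeta_k=16h_k^3+8h_k^2/r$ and $Z=\sum_{k<K}\zeta_k$. Then*

$$\mathbb Ef(w_K)+\sum_{k<K}\frac{t_k}{4}\,\mathbb E\|\nabla F_{N_k}(w_k)\|^2\le e^{Z}\Big[f(w_0)+10L\mathcal V+\sum_{k<K}\Big(\zeta_k\Big(2LN_k^2+\frac{\sigma^2}{LE}\Big)+\frac{L\eta_k^2U_k^2}{2r}\Big)\Big].$$

*Proof.* Let $M$ attain (2) and condition on $w_k$. Lemma 2 writes the mean step as $-t_k\bar g$, where $\bar g=\nabla F_{N_k}(w_k)+b_k$. It bounds $b_k$ and the variance in terms of $Q_k=Lf(w_k)+L^2N_k^2+\sigma^2/E$. Smoothness and $h_k\le1$ give

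$$\mathbb EF_{M_k}(w_{k+1})\le F_{M_k}(w_k)-\frac{t_k}2\|\nabla F_{M_k}(w_k)\|^2+\frac{t_k}2\|\bar g-\nabla F_{M_k}(w_k)\|^2+\frac L2\operatorname{Var}(w_{k+1}).$$

Put $D_k=(N_k-M_k)^2$. By Lemmas 1 and 2, at the point $w_k$,

$$\|\bar g-\nabla F_{M_k}\|^2\le2L^2D_k+32h_k^2Q_k,\qquad \|\nabla F_{M_k}\|^2\ge\tfrac12\|\nabla F_{N_k}\|^2-L^2D_k,$$

and $f\le F_{M_k}+LN_k^2+LD_k$. The terms containing $Q_k$ add up to $\zeta_kQ_k/L$, and $\zeta_k\le8h_k$. Hence

$$\mathbb EF_{M_k}(w_{k+1})+\frac{t_k}4\|\nabla F_{N_k}(w_k)\|^2\le(1+\zeta_k)F_{M_k}(w_k)+10Lh_kD_k+\zeta_k\Big(2LN_k^2+\frac{\sigma^2}{LE}\Big)+\frac{L\eta_k^2U_k^2}{2r}.$$

By Lemma 1, passing from $F_{M_k}$ to $F_{M_{k+1}}$ costs at most $\frac L2|M_{k+1}^2-M_k^2|$. All terms are non-negative and $F_{M_{-1}}=F_{M_K}=f$, so unrolling proves the claim. ∎

Suppose that also $\sum_kh_k^2<\infty$ in Theorem 1. Then Theorem 2 shows that either constant level keeps $\sup_K\mathbb Ef(w_K)$ finite. The divergence is caused by the switching.

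### C. Matching lower bound

From now on the step size is constant, $\sigma=U_k=0$, $K$ is even, and

$$K\big(16h^3+8h^2/r\big)\le1,\qquad \Delta\ge LN_*^2. \tag{3}$$

The first condition holds for the step size of [1], namely $h=\gamma^{-1}\sqrt{r/K}$ with $\gamma>4$, whenever $K\ge r^3$. The second says that the budget $\Delta$ for the initial loss covers the effect of one perturbation.

Fix $n,r,E,\eta,L,K$ and the schedule, and define

$$\mathcal L=\sup\ \mathbb Ef(w_K),\qquad \mathcal E=\sup\ \frac2K\sum_{k=K/2}^{K-1}\mathbb E\|\nabla f(w_k)\|^2 .$$

The suprema range over all dimensions and all instances satisfying Assumptions 1–3 with $f(w_0)\le\Delta$. A *run* is a maximal block of consecutive rounds with equal $N_k$.

**Theorem 3 (Exact worst-case order for each schedule).** *There is an absolute constant $C_0$ such that, if (3) holds and every run has at least $C_0/h$ rounds, then*

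$$\mathcal L\asymp\Delta+L\mathcal V,\qquad \mathcal E\asymp\underbrace{\frac{L\Delta}{hK}}_{\text{Term I}}+\underbrace{\frac{L^2\mathcal V}{hK}}_{\text{Term II}}+\underbrace{\frac{L^2}K\sum_{k=K/2}^{K-1}N_k^2}_{\text{Term III}} .$$

*The lower bounds hold with AWGN and identical clients. The upper bounds need no condition on the runs.*

Term I is the noise-free rate. Term III is the immediate effect of noise in the rounds from which the output is drawn. Earlier rounds matter only through Term II.

**Remark 1.** The output of [1] is drawn from all $K$ rounds, with weights within a constant factor of uniform. For that rule, the example in Step 1 below shows that the noise term in (1) is tight. An improvement must therefore give early iterates less weight. Theorem 3 states exactly what is gained by discarding the first half.

The main construction uses one coordinate $x$ as a clock. The curvature in the other directions varies with $x$, following a dual solution of (2). It tends to be high when the noise rises and low when the noise falls. The resulting gain exceeds the loss spent on running the clock.

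*Proof.* The upper bounds follow from Theorem 2, (3) and $\|\nabla f\|^2\le2\|\nabla F_{N_k}\|^2+2L^2N_k^2$. For the lower bounds, let $w_0=0$, $f_i=f$ and $S=\sum_{k\ge K/2}N_k^2$.

**Step 1: Terms I and III.** The constant loss gives $\mathcal L\ge\Delta$.

Let $g^2=\Delta/(2tK)$. Take the function $\Delta-gx$ for $x\le gtK$, continued differentiably by a parabola of curvature $L$. It is non-negative because $hK\ge1$. Lemma 5, with no dependence on $y$, gives $\mathcal E\ge g^2=L\Delta/(2hK)$.

For Term III we use a piecewise quadratic, as in [9], [10]. Let $d=1$, with $f(x)=Lx^2/2$ for $x\ge0$ and $f(x)=Lx^2/4$ for $x<0$. A client that receives $x$ returns $px+q|x|$, where

$$0\le p\le h,\qquad q=\tfrac12\big[(1-\eta L/2)^E-(1-\eta L)^E\big]\ge h/8 .$$

Since $\mathbb E|w_k+N_k\xi|\ge N_k/2$, the numbers $\mu_k=-\mathbb Ew_k$ are non-negative and satisfy $\mu_{k+1}\ge(1-h)\mu_k+hN_k/16$. Thus $\mu_k\ge N_k/32$ outside the first $\lceil1/h\rceil$ rounds of each run. For $C_0\ge4$, this covers at least half of every final segment of a run. As $\mathbb Ef'(w_k)^2\ge L^2\mu_k^2/4$, we obtain

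$$\mathcal E\ge cL^2S/K. \tag{4}$$

**Step 2: Frames.** It remains to prove the bounds involving $\mathcal V$, and we may assume $N_*>0$. Let $B=\lceil C_0/h\rceil$. Rescale so that $N_*=1$ and $t=\eta E=1/B$. Then $L=hB\in[C_0,2C_0]$.

Cut the runs into frames $j=0,\dots,J-1$, each with between $B$ and $2B$ rounds. Then $J\le K/B$. Counting a local step as time $\eta$, each frame lasts between $1$ and $2$ time units.

Let $u_j$ be the noise level in frame $j$, and take $\mathcal V^\circ$, $a_j$ and $R_j$ from Lemma 3. Choosing $M$ constant on frames in (2) gives

$$\mathcal V\le2L\mathcal V^\circ. \tag{5}$$

Define

$$g_j=\sqrt{R_j/J}+|u_j-u_{j-1}|+|a_j-a_{j+1}|u_j,\qquad \ell_j=\max_{0\le l<J}2^{-|j-l|}g_l,$$

and set $\ell_J=\ell_{J-1}$. Then $g_j\le\ell_j\le5$ and $\ell_{j+1}/\ell_j\in[1/2,2]$. Lemma 3(c) gives $\sum_{l\le j}g_l^2\le48R_j$. Bounding the maximum by a sum, we get

$$\sum_{l\le j}\ell_l^2\le\tfrac53\cdot48R_j+\tfrac49\cdot25\le100R_j. \tag{6}$$

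Put $X_0=0$, $X_{j+1}=X_j+\ell_j$ and $I_j=[X_j,X_{j+1}]$.

**Step 3: The loss.** Lemma 4 provides a $\Lambda$-smooth function $\Phi(x,y)$, even in $y$, where $\Lambda$ is absolute. By Lemma 3(b), it satisfies

$$\Phi(x,u_j)=H_j\ge\tfrac12(R_j-3),\qquad\partial_x\Phi(x,u_j)=0\qquad(x\in I_j). \tag{7}$$

Evenness gives $|\partial_y\Phi|\le\Lambda|y|$.

For parameters $\beta_j\in[1/4,4]$, define a continuous speed profile $v$ on $[0,X_J]$ as follows. Set $v(X_j)=\ell_j$. On the middle part $[X_j+\ell_j/16,\ X_{j+1}-\ell_j/16]$ of $I_j$, set $v=\beta_j\ell_j$. Interpolate linearly on the two end parts. Then $v$ is $64$-Lipschitz, and $\ell_j/4\le v\le4\ell_j$ on $I_j$.

With $\theta=802$ and $A=\frac12(\theta\Lambda+5)^2$, let

$$G(x,y)=\theta\Big(\Phi(x,y)+\frac\Lambda2y^2\Big)+\chi(x),\qquad \chi(x)=A+\frac\theta2(3+\Lambda)-\int_0^xv\quad\text{on }[0,X_J].$$

Outside $[0,X_J]$, extend $\chi$ so that $G(\cdot,0)$ continues differentiably as a parabola of curvature $1$. For every choice of the $\beta_j$, the function $G$ is $L_0$-smooth with $L_0=3\theta\Lambda+64$. Also $0\le\partial_yG\le L_0y$ for $y\ge0$.

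For $x\in I_j$, (6) and (7) give

$$G(x,y)\ge G(x,0)\ge\theta\Big(H_j-\frac\Lambda2\Big)+\chi(0)-400R_j\ge R_j+A. \tag{8}$$

At $x=0$ and $x=X_J$ we have $|\partial_xG(x,0)|\le\theta\Lambda+5$, so the two parabolas drop by at most $A$. Hence $G\ge0$ everywhere. Since $|H_0|\le1/2$, the value $G(0,0)$ is bounded by an absolute constant.

For large $C_0$ we therefore have $L_0\le L$ and $G(0,0)\le L\le\Delta$. By Lemma 5, $f(x,z)=G(x,\|z\|)$ is an admissible loss in every dimension.

**Step 4: Timing.** Consider the deterministic recursion of Lemma 5. It gives $s_{k+1}^2\le\lambda s_k^2+(1-\lambda)L_0t/r$, so $s_k^2\le L_0t/r$. During frame $j$, gradients are evaluated at radii $y\in[(1-L_0t)u_j,\ u_j+s_k]$. Thus both $s_k$ and $|y-u_j|$ are at most

$$\omega=\max\{\sqrt{L_0t/r},\ L_0t\}.$$

From $J\le Kt$, $t=h/L$ and (3), we get $J\omega^2\le\max\{L_0/C_0^2,\ L_0^2/C_0^3\}$. Since $\ell_j\ge J^{-1/2}$, a large $C_0$ ensures

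$$\theta\Lambda\omega\le\ell_j/8,\qquad\eta\le1/10. \tag{9}$$

By (7) and (9), a local step taken during frame $j$ from $x\in I_j$ has speed within $\ell_j/8$ of $v(x)$. In particular, it moves to the right.

We now choose the $\beta_j$ in order, so that frame $j$ starts at $X_j$ and ends at $X_{j+1}$. Suppose it starts at $X_j$. Temporarily evaluate $\nabla G$ at $(\min\{x,X_{j+1}\},y)$. The preceding estimates still hold, and the final position is continuous in $\beta_j$.

- If $\beta_j=4$, the speed is at least $3\ell_j/8$ on the end parts and at least $31\ell_j/8$ on the middle part. The trajectory passes $X_{j+1}$ within time $\frac13+\frac7{31}+3\eta<1$.
- If $\beta_j=1/4$, the trajectory enters the middle part at most $9\eta\ell_j/8$ beyond its left end, and then has speed at most $3\ell_j/8$. It cannot cross this part, of length $7\ell_j/8$, within time $2$.

Some intermediate $\beta_j$ therefore ends the frame exactly at $X_{j+1}$. For this value all earlier positions lie in $I_j$, so the temporary modification is never used.

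**Step 5: The bounds.** By (8), Lemma 3(a) and (5), the limiting final loss is at least

$$R_{J-1}\ge\mathcal V^\circ\ge\frac{\mathcal V}{2L}\ge\frac{L\mathcal V}{8C_0^2}.$$

For a round $k$ in frame $j$, (7) and (9) give $|\partial_xG(\bar x_k,s_k)|\ge\ell_j/8-\theta\Lambda u_j$. Hence

$$\|\nabla G(\bar x_k,s_k)\|^2\ge\frac{R_j}{128J}-L^2N_k^2 .$$

If $k\ge K/2$, then $\sum_{l>j}u_l^2\le S/B$. Lemma 3(a) and (5) then give

$$\frac{R_j}J\ge\frac{BR_j}K\ge\frac{\mathcal V}{2hK}-\frac SK .$$

Let $d\to\infty$. Lemma 5 and Fatou's lemma yield

$$\mathcal L\ge cL\mathcal V,\qquad \mathcal E\ge\frac{cL^2\mathcal V}{hK}-\frac{CL^2S}K.$$

Combining the second inequality with (4) gives $\mathcal E\gtrsim L^2\mathcal V/(hK)$. Together with Step 1, this proves the theorem. ∎

## IV. Theory-Guided SNR Control

**Corollary 3.1.** *Assume (3).*

*(i) For every monotone schedule, $\mathcal L\asymp\Delta$, and Term II is at most twice Term I.*

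*(ii) Let $\epsilon\in[0,1]$ and $P\ge C_0/h$, with $4P$ dividing $K$. During the first half, let the noise alternate between $N$ and $(1-\epsilon)N$ every $P$ rounds. Let the second half be noise-free. Then*

$$\mathcal E\asymp\frac{L\Delta}{hK}+L^2N^2\min\Big\{\epsilon^2,\frac{\epsilon}{hP}\Big\}.$$

*Proof.* For (i), $M=N$ gives $\mathcal V\le2N_*^2$. For (ii), take either $M_k=N_k$, or $M_k=N$ on the first half and $0$ afterwards. This gives $\mathcal V\lesssim N^2+KN^2\min\{h\epsilon^2,\epsilon/P\}$.

Conversely, consider one of the $K/(4P)$ cycles. Suppose $M$ stays below $(1-\epsilon/3)N$ during the high part, or above $(1-2\epsilon/3)N$ during the low part. Then the cycle contributes at least $hP\epsilon^2N^2/9$ to (2). Otherwise $M^2$ varies by at least $\epsilon N^2/3$ within the cycle. Sum over cycles and apply Theorem 3. ∎

Rapid switching behaves differently, because the algorithm averages over it.

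**Proposition 1 (Rapid switching).** *Assume (3). If the schedule has period $P\le c/h$, for a small absolute constant $c$, then $\mathcal L\lesssim\Delta+LN_*^2Kh^3P^2$.*

The proof is in the appendix. A rapid on-off schedule with equal halves has $\mathcal V\asymp hKN_*^2$, by the cycle argument above. So the run condition in Theorem 3 cannot be dropped, and its order $1/h$ cannot be reduced.

### A. Implications

Take the step size of [1], with $\gamma$ fixed, so that $hK\asymp\sqrt{rK}$.

*More power can hurt.* With $\epsilon=0$, Corollary 3.1(ii) gives the noise-free rate $L\Delta/\sqrt{rK}$, although half of training runs at constant SNR. With $\epsilon=1$ and $P\asymp1/h$, no round has more noise than before. Yet the error is $\Theta(L^2N^2)$, averaged over $K/2$ perfectly clean rounds, and the final loss can reach order $\sqrt{rK}\,LN^2$. This schedule attains both noise terms in (1).

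*The tolerable ripple is $(rK)^{-1/4}$.* Let $\Delta\asymp LN^2$. The schedules of Corollary 3.1(ii) keep the noise-free rate for all $P$ if $\epsilon=O((rK)^{-1/4})$. At $P\asymp1/h$, this condition is also necessary.

*A steady SNR is safer than an opportunistic one.* Suppose the channel permits noise level $\underline N_k$ in round $k$. During the first half, the causal rule $N_k=\max_{j\le k}\underline N_j$ uses no more power, and it gives $\mathcal V\le2N_*^2+h\sum_{k\ge K/2}N_k^2$. Term II is then absorbed by Terms I and III. Term III still requires a high SNR in the second half.

## V. Conclusion

For slowly switching schedules satisfying (3), the effective variation determines the lasting cost of downlink noise in Noisy-FedAvg up to absolute constants. The accumulation allowed by [1] occurs when the SNR oscillates on a scale of $1/(\eta LE)$ rounds, and it is absent for monotone schedules. We have not quantified the dimension needed in Theorem 3, although Theorem 1 shows the effect in dimension one. The exact order for rapidly switching schedules, and for $\Delta<LN_*^2$, remains open.

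## Appendix: Lemmas and Proofs

**Lemma 1.** *The function $F_M$ is non-negative and $L$-smooth. For $M,M'\ge0$,*

$$|F_M-F_{M'}|\le\tfrac L2|M^2-M'^2|,\qquad\|\nabla F_M-\nabla F_{M'}\|\le L|M-M'|.$$

*The same holds with $f_i$ in place of $f$.*

*Proof.* Since $\mathbb E\xi=0$, we have $\partial_MF_M(w)=\mathbb E\langle\nabla f(w+M\xi)-\nabla f(w),\xi\rangle$. This is at most $LM$ in absolute value, and integrating gives the first inequality. The other claims follow by taking expectations, using $\mathbb E\|\xi\|\le1$. ∎

**Lemma 2.** *Let $h_k\le1/2$ and $Q_k=Lf(w_k)+L^2N_k^2+\sigma^2/E$. Conditionally on $w_k$,*

$$\mathbb Ew_{k+1}=w_k-t_k\big(\nabla F_{N_k}(w_k)+b_k\big),\qquad\|b_k\|^2\le16h_k^2Q_k,\qquad\operatorname{Var}(w_{k+1})\le\frac{16t_k^2Q_k+\eta_k^2U_k^2}r .$$

*Proof.* Write $\|\cdot\|_2$ for the root mean square. Fix client $i$, and let $Q^{(i)}$ be $Q_k$ with $f_i$ in place of $f$. Put $g=\nabla f_i(w^{(i)}_{k,0})$. As in [1], [5], non-negativity gives $\|\nabla f_i\|^2\le2Lf_i$. Lemma 1 then gives $\|g\|_2^2\le2Lf_i(w_k)+L^2N_k^2$.

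Let $D=\max_{\tau\le E}\|w^{(i)}_{k,\tau}-w^{(i)}_{k,0}\|_2$. The gradient errors are martingale differences, so

$$D\le t_k\|g\|_2+h_kD+t_k\sigma/\sqrt E.$$

Hence $D^2\le16t_k^2Q^{(i)}$. The mean of $Y_i=w^{(i)}_{k,0}-w^{(i)}_{k,E}$ is within $t_kLD$ of $t_k\mathbb Eg$. Averaging over $i$ bounds $b_k$.

By the law of total variance, the mean of $r$ of the independent vectors $Y_i$, sampled without replacement, has variance at most $\frac1{rn}\sum_i\|Y_i\|_2^2$. The uplink adds $\eta_k^2U_k^2/r$. ∎

**Lemma 3.** *Let $u_0,\dots,u_{J-1}\in[0,1]$ and $u_{-1}=0$. Define*

$$\mathcal V^\circ=\min_{m\ge0}\Big\{\sum_{j=0}^J|m_j^2-m_{j-1}^2|+\sum_{j<J}(u_j-m_j)^2\Big\},\qquad m_{-1}=m_J=0.$$

*There are $a_0,\dots,a_J\in[-1,1]$ and $1\le R_0\le\dots\le R_{J-1}\le2J$ such that, for every $j<J$:*

*(a) $R_j\ge\mathcal V^\circ-\sum_{l>j}u_l^2$;*

*(b) $\sum_{l\le j}a_l(u_l^2-u_{l-1}^2)\ge R_j-3$;*

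*(c) $\sum_{l\le j}(u_l-u_{l-1})^2\le6R_j$ and $\sum_{l\le j}(a_l-a_{l+1})^2u_l^2\le9R_j$.*

*Proof.* Truncation at $1$ does not increase the objective, so there is a minimizer $m\in[0,1]^J$. Put $e_l=u_l-m_l$ and

$$R_j=1+\sum_{l=0}^j\big(|m_l^2-m_{l-1}^2|+e_l^2\big).$$

Comparison with $m=0$ gives $R_j\le1+J$. Setting $m_l=0$ for $l>j$ gives (a).

The objective is convex in the variables $m_l^2$. By the subdifferential sum rule, there are $a_l\in[-1,1]$ with two properties:

- $a_l(m_l^2-m_{l-1}^2)=|m_l^2-m_{l-1}^2|$;
- $m_l$ minimizes $\delta_lm^2+(u_l-m)^2$ over $m\ge0$, where $\delta_l=a_l-a_{l+1}$.

If $m_l>0$, stationarity gives $e_l=\delta_lm_l$. If $m_l=0$, optimality forces $u_l=0$, so the same identity holds. Consequently,

$$|\delta_l|u_l=|1+\delta_l|\,|e_l|\le3|e_l|,\qquad\delta_lu_l^2-\delta_lm_l^2=\delta_l^2m_l(u_l+m_l)\ge e_l^2 .$$

The first inequality proves the second half of (c). The first half follows from

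$$(u_l-u_{l-1})^2\le3\big(|m_l^2-m_{l-1}^2|+e_l^2+e_{l-1}^2\big).$$

Finally, summing by parts twice,

$$\sum_{l\le j}a_l(u_l^2-u_{l-1}^2)=\sum_{l<j}\delta_lu_l^2+a_ju_j^2\ge\sum_{l\le j}|m_l^2-m_{l-1}^2|+\sum_{l<j}e_l^2+a_j(u_j^2-m_j^2)\ge R_j-3.\qquad∎$$

The next lemma uses the $C^{1,1}$ form of **Whitney's extension theorem** [18]. Let $\Sigma\subset\mathbb R^2$ be closed. Suppose $\phi:\Sigma\to\mathbb R$ and $\Gamma:\Sigma\to\mathbb R^2$ satisfy, for all $p,p'\in\Sigma$,

$$\|\Gamma(p')-\Gamma(p)\|\le\kappa\|p'-p\|,\qquad|\phi(p')-\phi(p)-\langle\Gamma(p),p'-p\rangle|\le\kappa\|p'-p\|^2. \tag{10}$$

Then some $C\kappa$-smooth function on $\mathbb R^2$ has value $\phi$ and gradient $\Gamma$ on $\Sigma$.

**Lemma 4.** *Let $u_j\ge0$ and $|a_j|\le1$. Let $I_j=[X_j,X_{j+1}]$ have positive length $\ell_j\ge|u_j-u_{j-1}|+|a_j-a_{j+1}|u_j$. Put $H_j=\frac12\sum_{l\le j}a_l(u_l^2-u_{l-1}^2)$. For an absolute constant $\Lambda$, there is a $\Lambda$-smooth $\Phi:\mathbb R^2\to\mathbb R$, even in $y$, with $\Phi(x,u_j)=H_j$ and $\partial_x\Phi(x,u_j)=0$ for $x\in I_j$.*

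*Proof.* Let $a(x)$ interpolate the values $a(X_j)=a_j$ linearly, so that $|a'|u_j\le1$ on $I_j$. On $\Sigma_j=I_j\times\{\pm u_j\}$, prescribe $\phi=H_j$ and $\Gamma=(0,a(x)y)$. These data agree wherever two pieces meet. We verify (10) with $\kappa=12$.

Take $p=(x,y)\in\Sigma_j$ and $p'=(x',y')\in\Sigma_{j'}$, with $j\le j'$ and $x\le x'$. Let $D=\|p'-p\|$. The intervals strictly between $I_j$ and $I_{j'}$ have total length at most $D$, and $|u_{j'}-u_j|\le D$. Therefore

$$|u_l-u_j|\le D\quad(j\le l\le j'),\qquad\sum_{l=j+1}^{j'}|u_l-u_{l-1}|\le3D .$$

If $u_j\le2D$, all these levels are at most $3D$. Both gradients then have norm at most $3D$, and $|H_{j'}-H_j|\le9D^2$. This gives (10) in both orders.

If $u_j>2D$, all these levels lie in $[u_j/2,3u_j/2]$. Thus $|a'|\le2/u_j$ on $[x,x']$, and $|a(x')y'-a(x)y|\le3D$. Define

$$W(\tilde x,\tilde y)=H_l+\tfrac12a(\tilde x)(\tilde y^2-u_l^2)\qquad(\tilde x\in I_l).$$

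This function is continuous by the definition of $H_l$. Between $x$ and $x'$ it satisfies $|\partial_xW(\cdot,y')|=\frac12|a'|\,|u_{j'}^2-u_l^2|\le6D$. Hence

$$|H_{j'}-H_j-a(x)y(y'-y)|=\big|W(x',y')-W(x,y')+\tfrac12a(x)(y'-y)^2\big|\le7D^2 .$$

Exchanging $p$ and $p'$ adds at most $3D^2$.

Apply Whitney's theorem, and average the extension with its reflection in $y$. The data are symmetric, so they are preserved. ∎

**Lemma 5.** *Let $G:\mathbb R^2\to[0,\infty)$ be $L_0$-smooth and even in $y$. Suppose $0\le\partial_yG\le L_0y$ for $y\ge0$, and $L_0t\le1$. Then $f(x,z)=G(x,\|z\|)$ is $L_0$-smooth on $\mathbb R\times\mathbb R^{d-1}$, and $\|\nabla f\|=\|\nabla G\|$ at corresponding points.*

*Run Noisy-FedAvg from $0$ with $f_i=f$, AWGN and $\sigma=U_k=0$. As $d\to\infty$, each $(x_k,\|z_k\|)$ converges in probability to $(\bar x_k,s_k)$, defined recursively from $(0,0)$ as follows. Put $\rho=(s_k^2+N_k^2)^{1/2}$. Take $E$ gradient steps of size $\eta$ on $G$ from $(\bar x_k,\rho)$, and call the result $(\bar x_{k+1},\lambda\rho)$, with $\lambda=1$ if $\rho=0$. Set*

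$$s_{k+1}^2=\lambda^2s_k^2+(1-\lambda)^2N_k^2/r .$$

*All radii during these steps lie in $[(1-L_0t)\rho,\rho]$.*

*Proof.* For a unit vector $e$, we have $\nabla f(x,ye)=(\partial_xG,\ \partial_yG\cdot e)$. For $w=(x,ye)$ and $w'=(x',y'e')$, the quantity

$$\|\nabla f(w)-\nabla f(w')\|^2-L_0^2\|w-w'\|^2$$

is affine in $\langle e,e'\rangle$. It is non-positive at $\pm1$, because $G$ is $L_0$-smooth and even. This proves smoothness.

Each local step multiplies the $z$-component by a factor in $[1-\eta L_0,1]$. This gives the range of the radii. Writing $\xi_i'$ for the $z$-component of $\xi^{(i)}_k$, it also gives

$$z_{k+1}=z_k-\frac1r\sum_{i\in\mathcal S_k}(1-\lambda_i)(z_k+N_k\xi_i'),\qquad\lambda_i\in[0,1].$$

We argue by induction on $k$. As $d\to\infty$, the $x$-components of the noises tend to $0$, and $\langle\xi_i',z_k\rangle\to0$. The Gram matrix of the $\xi_i'$ tends to the identity. All these limits hold in probability. So the starting coordinate and radius of every client tend to $(\bar x_k,\rho)$, and $x_{k+1}\to\bar x_{k+1}$ by continuity. If $\rho>0$, then $\lambda_i\to\lambda$, which gives the stated value of $s_{k+1}$. If $\rho=0$, then $\|z_{k+1}\|\to0$. ∎

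**Proof of Proposition 1.** Let $\psi=\frac1P\sum_{k<P}F_{N_k}$. By Lemma 1, $|\psi-f|\le LN_*^2/2$ and $\|\nabla\psi-\nabla F_{N_k}\|\le LN_*$.

Condition on the start of a period. Call that point $w_0$, and put $g=\nabla\psi(w_0)$. Over at most $P$ rounds the effective variation is at most $hPN_*^2\le N_*^2$. Theorem 2 therefore gives

$$\mathbb EQ_k\le\bar Q:=CL\big(\psi(w_0)+LN_*^2\big)\qquad(k\le P). \tag{11}$$

Let $D=\max_{k\le P}\|w_k-w_0\|_2$. By Lemma 2,

$$D\le tP\big(\|g\|+LN_*+LD+4h\sqrt{\bar Q}\big)+4t\sqrt{P\bar Q/r}.$$

For $hP\le1/2$, this implies

$$D^2\lesssim t^2P^2\big(\|g\|^2+L^2N_*^2+h^2\bar Q\big)+t^2P\bar Q/r .$$

Lemma 2 also gives $w_P=w_0-tP(g+\varepsilon)+\nu$, where

$$\mathbb E\|\varepsilon\|^2\le2L^2D^2+32h^2\bar Q,\qquad\mathbb E\nu=0,\qquad\mathbb E\|\nu\|^2\le16t^2P\bar Q/r .$$

By smoothness and $hP\le1/2$,

$$\mathbb E\psi(w_P)\le\psi(w_0)-\tfrac{tP}2\|g\|^2+\tfrac{tP}2\mathbb E\|\varepsilon\|^2+L\,\mathbb E\|\nu\|^2 .$$

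For small $c$, the total coefficient of $\|g\|^2$ is negative. With $\zeta=16h^3+8h^2/r$, we obtain

$$\mathbb E\psi(w_P)\le\psi(w_0)+CP\zeta\big(\psi(w_0)+LN_*^2\big)+C(hP)^3LN_*^2 .$$

Unroll this over at most $K/P$ periods, using $K\zeta\le1$. Apply (11) to the last incomplete period. ∎

## References

[1] A. Upadhyay and A. Hashemi, "Improved convergence analysis and SNR control strategies for federated learning in the presence of noise," arXiv:2307.07406, 2023.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] M. M. Amiri, D. Gündüz, S. R. Kulkarni, and H. V. Poor, "Convergence of federated learning over a noisy downlink," arXiv:2008.11141.

[4] X. Wei and C. Shen, "Federated learning over noisy channels: Convergence analysis and design examples," arXiv:2101.02198.

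[5] R. Das, A. Acharya, A. Hashemi, S. Sanghavi, I. S. Dhillon, and U. Topcu, "Faster non-convex federated learning via global and local momentum," arXiv:2012.04061.

[6] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," arXiv:2008.00051.

[7] A. Shyam and B. Bullins, "On the limits of biased derivative information for nonconvex stochastic optimization," arXiv:2606.19553.

[8] S. K. Jha, P. Mayekar, and H. Tyagi, "Fundamental limits of over-the-air optimization: Are analog schemes optimal?" arXiv:2109.05222.

[9] B. Woodworth et al., "Is local SGD better than minibatch SGD?" ICML, 2020.

[10] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," arXiv:2111.03741.

[11] X. Zhang, M. Hong, S. Dhople, W. Yin, and Y. Liu, "FedPD: A federated learning framework with optimal rates and adaptivity to non-IID data," arXiv:2005.11418.

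[12] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," arXiv:2109.03973.

[13] Y. Nesterov and V. Spokoiny, "Random gradient-free minimization of convex functions," *Found. Comput. Math.*, vol. 17, 2017.

[14] H. Iwakiri, Y. Wang, S. Ito, and A. Takeda, "Single loop Gaussian homotopy method for non-convex optimization," NeurIPS, 2022.

[15] L. Rudin, S. Osher, and E. Fatemi, "Nonlinear total variation based noise removal algorithms," *Physica D*, vol. 60, 1992.

[16] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[17] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," ICML, 2020.

[18] H. Whitney, "Analytic extensions of differentiable functions defined in closed sets," *Trans. Amer. Math. Soc.*, vol. 36, 1934. For the $C^{1,1}$ form, see G. Glaeser, "Étude de quelques algèbres tayloriennes," *J. Analyse Math.*, vol. 6, 1958.
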